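\documentclass[conference]{IEEEtran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Completion Time in Two-user Gaussian Multi-Access Channel: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Erkip determined the pairs of times at which two users of a Gaussian multi-access channel, under per symbol power constraints, can finish sending given amounts of data. This paper gives a short, self-contained proof of their theorem. Every channel use in which both users are active costs a fixed number of bits, and the decoding order decides which user pays. A pair of completion times is therefore feasible exactly when each user has non-negative spare capacity and the two together can cover the cost. The proof needs only Fano's inequality, the Gaussian entropy bound and single-user random coding. It also shows that the two sum constraints in the non-convex case of the original statement must be read as alternatives.
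\end{abstract}

\section{Introduction}
When the users of a multi-access channel (MAC) hold finite files, they need not stop transmitting together, and the one who stops first no longer interferes with the other. The capacity region, which describes users who are always active, does not display this effect. Liu and Erkip \cite{Liu} captured it through the \textit{completion time region}, the set of feasible pairs of normalized finishing times. Their main result \cite[Theorem 3]{Liu} gives this region in closed form for the two-user Gaussian MAC (GMAC) with per symbol power constraints.

The proof in \cite{Liu} has several stages. From the standard MAC capacity theorem, it derives a capacity region for codewords of unequal lengths. It then cuts the completion time region in two, shows that each half is convex, and minimizes every weighted sum of completion times over each half by solving a non-convex problem in three cases. The region is rebuilt from the minimizers. The extended version \cite{LiuJ} replaces the minimization by two maps from rate pairs to completion time pairs. It keeps the other stages and traces the boundary of each half through these maps.

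The contribution of this paper is a proof that needs none of these stages, including the MAC capacity theorem. Suppose user $i$ has load $\tau_i$, point to point capacity $\gamma_i$ and deadline $d_i$. Alone on the channel, it would have $s_i=\gamma_id_i-\tau_i$ bits to spare. Each shared channel use costs $\Delta$ bits, where $\Delta$ is the gap between $\gamma_1+\gamma_2$ and the sum capacity. We show that the region is
\begin{equation*}
    s_1\geq 0,\quad s_2\geq 0,\quad s_1+s_2\geq\Delta\min\{d_1,d_2\}.
\end{equation*}
One application of Fano's inequality gives all three constraints. For the achievability, we divide the shared time into two parts that the two users can afford, and decode each user first on its own part. Neither argument depends on which user finishes first or on the ratio of the loads.

The tools are classical. Successive cancellation for the GMAC goes back to Wyner \cite{Wyner} and Cover \cite{Cover75}. Splitting a user's transmission in time so that single-user codes suffice is the idea of generalized time sharing \cite{Rimoldi}. Among related problems, \cite{Raj} minimizes the sum completion time of a symmetric GMAC, \cite{Vasudevan} gives feasibility conditions for scheduling jobs with hard deadlines over a MAC, and \cite{Musy} studies MAC codes whose two messages are decoded at different times. The inequalities above are a rescaled form of \cite[Corollary 1]{Liu}, and a substitution of this kind is made for discrete channels in the proof of \cite[Lemma 3]{LiuJ}. We use neither result, and we claim only the shorter derivation, not a new region.

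Section II recalls the model. Section III proves the converse, the achievability and then the theorem. Section IV notes some consequences. The one single-user lemma that we need is proved in the Appendix.

\emph{Notation}: Logarithms are to base 2 and $\gamma(x)=\frac12\log(1+x)$. The user other than $i$ is $\bar i$, and $Y^n=(Y_1,\dots,Y_n)$.

\section{Problem Formulation}
The model is that of \cite{Liu}, with the limits made explicit as in \cite{LiuJ}. Powers $P_1,P_2>0$ and loads $\tau_1,\tau_2>0$ are fixed throughout.

\subsection{Constrained Rate}
At time $t$ the receiver observes
\begin{equation*}
    Y_t=X_{1,t}+X_{2,t}+Z_t,
\end{equation*}
where the $Z_t$ are i.i.d. $\mathcal{N}(0,1)$ and independent of the messages.

\begin{definition}
In an $((M_1,M_2),n_1,n_2)$ code, the messages $W_i\in\{1,\dots,M_i\}$ are independent and uniform. The input $X_{i,t}$ is a function of $W_i$, satisfies $E[X_{i,t}^2]\leq P_i$ for every $t$, and is zero for $t>n_i$. The receiver estimates $W_i$ from $Y^{n_i}$. The probability that at least one estimate is wrong is $P_e$.
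\end{definition}

The \textit{$c$-constrained capacity region} $\mathcal{C}_c$ is the closure of the set of $(R_1,R_2)$ for which some sequence of codes has $n_i\to\infty$, $n_1/n_2\to c$, $\frac{1}{n_i}\log M_i\to R_i$ and $P_e\to0$.

\subsection{Completion Time}
\begin{definition}
The \textit{completion time region} $\mathcal{D}^*$ consists of the positive pairs $\mathbf{d}=(d_1,d_2)$ with $(\tau_1/d_1,\tau_2/d_2)\in\mathcal{C}_{d_1/d_2}$.
\end{definition}

It is convenient to hold $\mathbf{d}$ fixed and count bits. Call $(\ell_1,\ell_2)$ \textit{deliverable by $\mathbf{d}$} if some sequence of codes, with a real scaling factor $m\to\infty$, satisfies
\begin{equation}
\label{deliver}
    \frac{n_i}{m}\to d_i,\quad \frac{\log M_i}{m}\to \ell_i,\quad P_e\to0.
\end{equation}
Setting $m=n_1/d_1$ and $\ell_i=d_iR_i$ in the definitions shows that $\mathbf{d}\in\mathcal{D}^*$ if and only if $(\tau_1,\tau_2)$ is a limit of pairs deliverable by $\mathbf{d}$.

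\section{Completion Time Region for Two-user GMAC}
Let $\gamma_i=\gamma(P_i)$, $\gamma_{12}=\gamma(P_1+P_2)$ and
\begin{equation*}
    \Delta=\gamma_1+\gamma_2-\gamma_{12}=\gamma\Big(\frac{P_1P_2}{1+P_1+P_2}\Big)>0.
\end{equation*}
Either user loses exactly $\Delta$ when the other is treated as noise:
\begin{equation}
\label{cost}
    \gamma\Big(\frac{P_i}{1+P_{\bar i}}\Big)=\gamma_{12}-\gamma_{\bar i}=\gamma_i-\Delta .
\end{equation}
With $d_0=\min\{d_1,d_2\}$ and $s_i=\gamma_id_i-\tau_i$, we will show that $\mathcal{D}^*$ is described by
\begin{equation}
\label{region}
    s_1\geq0,\quad s_2\geq0,\quad s_1+s_2\geq\Delta d_0 .
\end{equation}

\subsection{Converse}
\begin{proposition}
\label{converse}
Every $\mathbf{d}\in\mathcal{D}^*$ satisfies (\ref{region}).
\end{proposition}
\begin{IEEEproof}
Take any code and let $n=\max\{n_1,n_2\}$. For non-empty $\Omega\subseteq\{1,2\}$, put $W_\Omega=(W_i)_{i\in\Omega}$ and $V_t=Z_t+\sum_{i\in\Omega}X_{i,t}$. Then
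\begin{align}
    (1-P_e)\sum_{i\in\Omega}\log M_i-1
    &\leq I(W_\Omega;Y^n|W_{\Omega^c})\label{c1}\\
    &=h(V^n)-h(Z^n)\label{c2}\\
    &\leq\sum_{t=1}^n\gamma\Big(\sum_{i\in\Omega:\,n_i\geq t}P_i\Big).\label{c3}
\end{align}
Here (\ref{c1}) is Fano's inequality, and (\ref{c2}) follows by subtracting the inputs determined by $W_{\Omega^c}$, which is independent of $(W_\Omega,V^n)$. For (\ref{c3}), use $h(V^n)\leq\sum_t\frac12\log(2\pi e\,\mathrm{Var}\,V_t)$ and add the variances of the independent terms of $V_t$.

The sum in (\ref{c3}) equals $\gamma_in_i$ for $\Omega=\{i\}$, and equals $\gamma_1n_1+\gamma_2n_2-\Delta\min\{n_1,n_2\}$ for $\Omega=\{1,2\}$. Dividing by $m$ and using (\ref{deliver}), every deliverable pair satisfies
\begin{equation*}
    \ell_i\leq\gamma_id_i,\quad \ell_1+\ell_2\leq\gamma_1d_1+\gamma_2d_2-\Delta d_0 .
\end{equation*}
These inequalities pass to the limit $(\tau_1,\tau_2)$, which gives (\ref{region}).
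\end{IEEEproof}

\subsection{Achievability}
Part 1) of the next lemma is Shannon's single-user random coding theorem. Part 2) takes care of the per symbol power constraint.

\begin{lemma}
\label{single}
Let $0<Q<P$, $N>0$ and $0<r<\gamma(Q/N)$. Draw $\lceil2^{kr}\rceil$ codewords of length $k$ with i.i.d. $\mathcal{N}(0,Q)$ entries. A uniformly chosen codeword is observed in additive i.i.d. $\mathcal{N}(0,N)$ noise that is independent of the codebook and the choice. Then, as $k\to\infty$:
\begin{enumerate}
\item for a suitable decoder, the error probability averaged over the codebook tends to 0;
\item with probability tending to 1, the mean square of the codewords is at most $P$ in each of the $k$ coordinates.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{Proofsingle}.
\end{IEEEproof}

\begin{proposition}
\label{achieve}
Every $\mathbf{d}$ satisfying (\ref{region}) belongs to $\mathcal{D}^*$.
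\end{proposition}
\begin{IEEEproof}
\textit{Dividing the cost.} By (\ref{region}), we can write $d_0=\theta_1+\theta_2$ with $0\leq\theta_i\leq s_i/\Delta$. Then
\begin{equation}
\label{budget}
    \theta_i(\gamma_i-\Delta)+(d_i-\theta_i)\gamma_i=\gamma_id_i-\Delta\theta_i\geq\tau_i .
\end{equation}
It suffices to deliver any pair with $0<\ell_i<\tau_i$. By (\ref{cost}), (\ref{budget}) and continuity, there are positive powers $Q_i<P_i$ and positive rates $a_i,b_i$ such that
\begin{gather*}
    a_i<\gamma\Big(\frac{Q_i}{1+Q_{\bar i}}\Big),\quad b_i<\gamma(Q_i),\\
    \theta_ia_i+(d_i-\theta_i)b_i=\ell_i .
\end{gather*}

\textit{Encoding.} Let $n_i=\lfloor md_i\rfloor$.\footnote{If $d_1/d_2$ is rational, $m$ can run through values that make both $md_i$ integers. Then $n_1/n_2=d_1/d_2$ exactly, as in the wording of \cite{Liu}.} Define the sets of integer times
\begin{equation*}
    T_1=(0,m\theta_1],\ \ T_2=(m\theta_1,md_0],\ \ U_i=(0,md_i]\setminus T_i,
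\end{equation*}
shown in Fig. \ref{scheme}. Each set either grows linearly in $m$ or is always empty, in which case it is ignored. User $i$'s message is a pair of independent uniform parts. One is sent on $T_i$ at rate $a_i$ and the other on $U_i$ at rate $b_i$, using codebooks with $\mathcal{N}(0,Q_i)$ entries as in Lemma \ref{single}. All codebooks are drawn independently. By the choice of rates, $\frac1m\log M_i\to\ell_i$.

\textit{Decoding.} Each of the following steps is done for both users.
\begin{enumerate}
\item Decode user $i$'s codeword on $T_i$, treating $X_{\bar i}+Z$ as noise. Over the random codebooks, this noise is i.i.d. $\mathcal{N}(0,1+Q_{\bar i})$ and independent of user $i$'s codebooks and message.
\item On $U_i$, the other user sends nothing except its codeword on $T_{\bar i}$, which was decoded in step 1). Subtract it, and decode user $i$'s codeword on $U_i$.
\end{enumerate}
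Step 1) uses only outputs up to time $md_0$, so $W_i$ is estimated from $Y^{n_i}$, as required.

An error implies that a decoder in step 1) fails, or that a decoder in step 2) fails when fed $X_i+Z$ on $U_i$. By Lemma \ref{single}, each of these four events has vanishing probability, and so does the event $F$ that some codebook violates the power constraint. Thus $E[P_e+1_F]\to0$, where the expectation is over the codebooks. For each $m$, fix codebooks for which $P_e+1_F$ is at most its mean. For large $m$ they meet the power constraints, and $P_e\to0$.
\end{IEEEproof}

\begin{figure}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Time & $(0,m\theta_1]$ & $(m\theta_1,md_1]$ & $(md_1,md_2]$\\
\hline
User 1 & $T_1$ & $U_1$ & silent\\
\hline
User 2 & $U_2$ & $T_2$ & $U_2$\\
\hline
\end{tabular}
\caption{The scheme, drawn for $d_1<d_2$. Once the codewords on $T_1$ and $T_2$ are removed, those on $U_1$ and $U_2$ do not overlap.}
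\label{scheme}
\end{figure}

\subsection{Completion Time Region}
To state the result also in the form used in \cite{Liu}, we name its three cases. Case I is $\frac{\tau_2}{\tau_1}\leq\frac{\gamma_{12}-\gamma_1}{\gamma_1}$, Case III is $\frac{\tau_1}{\tau_2}\leq\frac{\gamma_{12}-\gamma_2}{\gamma_2}$, and Case II is the range in which neither holds. The two sum constraints of \cite{Liu} are
\begin{align}
    (\gamma_{12}-\gamma_2)d_1+\gamma_2d_2&\geq\tau_1+\tau_2,\label{L1}\\
    \gamma_1d_1+(\gamma_{12}-\gamma_1)d_2&\geq\tau_1+\tau_2.\label{L2}
\end{align}

\begin{theorem}[Liu and Erkip]
\label{CTR}
For the two-user GMAC with per symbol power constraints $P_1,P_2>0$ and loads $\tau_1,\tau_2>0$, the completion time region $\mathcal{D}^*$ is given by (\ref{region}). Equivalently, it consists of the pairs with $\gamma_1d_1\geq\tau_1$ and $\gamma_2d_2\geq\tau_2$ that satisfy
\begin{enumerate}
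\item in Case I, inequality (\ref{L2});
\item in Case II, at least one of (\ref{L1}) and (\ref{L2}), namely (\ref{L1}) if $d_1\leq d_2$ and (\ref{L2}) if $d_1\geq d_2$;
\item in Case III, inequality (\ref{L1}).
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Propositions \ref{converse} and \ref{achieve} give (\ref{region}). Inequalities (\ref{L1}) and (\ref{L2}) say that $s_1+s_2\geq\Delta d_1$ and $s_1+s_2\geq\Delta d_2$ respectively. Hence description 2) is the same as (\ref{region}), whatever the loads.

In Case I, it remains to check that a pair in $\mathcal{D}^*$ with $d_1\leq d_2$ also satisfies (\ref{L2}). Indeed,
\begin{equation*}
    \gamma_1d_1+(\gamma_{12}-\gamma_1)d_2\geq\gamma_{12}d_1\geq\frac{\gamma_{12}}{\gamma_1}\tau_1\geq\tau_1+\tau_2 .
\end{equation*}
Case III is Case I with the users exchanged.
\end{IEEEproof}

\begin{remark}
In \cite[Theorem 3]{Liu}, Case II lists (\ref{L1}) and (\ref{L2}) together without saying that they are alternatives. The reading above is the intended one, since \cite{Liu} forms the region as a union of two halves and observes that it is not convex.

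Imposing both inequalities would be incorrect. Let $\bar A$ be the point with $s_2=0$ and $s_1=\Delta d_2$. In Case II it has
\begin{equation*}
    \gamma_1(d_1-d_2)=\tau_1-(\gamma_{12}-\gamma_2)\tau_2/\gamma_2>0,
\end{equation*}
so it satisfies (\ref{region}) but violates (\ref{L1}). Likewise, the point $\bar B$ with $s_1=0$ and $s_2=\Delta d_1$ satisfies (\ref{region}) and has $d_1<d_2$. The affine function $s_1+s_2$ equals $\Delta d_0$ at both points, while $d_0$ at their midpoint strictly exceeds its average over the two. The midpoint is therefore outside $\mathcal{D}^*$, which confirms the non-convexity.
\end{remark}

\section{Discussions}
Several ingredients of the earlier proofs now appear as consequences of (\ref{region}). On either side of the diagonal $d_1=d_2$, the function $d_0$ is linear, so each half of $\mathcal{D}^*$ is convex. Substituting $\tau_i=d_iR_i$ gives the Gaussian constrained capacity region of \cite[Corollary 1]{Liu}, and taking $d_1=d_2=1$ gives the standard GMAC pentagon.

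The smallest maximum completion time \cite[Theorem 5]{Liu} can also be read off. Increasing either $d_i$ preserves every inequality $\gamma_jd_j\geq\tau_j$ as well as (\ref{L1}) and (\ref{L2}), so the optimum is attained on the diagonal. There (\ref{region}) yields
\begin{equation*}
    \min_{\mathbf{d}\in\mathcal{D}^*}\max\{d_1,d_2\}
    =\max\Big\{\frac{\tau_1}{\gamma_1},\frac{\tau_2}{\gamma_2},\frac{\tau_1+\tau_2}{\gamma_{12}}\Big\}.
\end{equation*}

The argument relies on every shared channel use having the same cost $\Delta$. Under a block power constraint a user can move power between shared and unshared times, and in a general discrete MAC the cost depends on the input distributions. Those models are treated in \cite{LiuJ} and are not covered here.

\appendices
\section{Proof of Lemma \ref{single}}
\label{Proofsingle}
\begin{IEEEproof}
Let $M=\lceil2^{kr}\rceil$. For part 1) we use the threshold argument of \cite{Shannon}. Fix $r'$ with $r<r'<\gamma(Q/N)$, and let $\Lambda(x^k,y^k)=p(y^k|x^k)/p(y^k)$, where $p(y^k)$ is the i.i.d. $\mathcal{N}(0,Q+N)$ density. The decoder looks for a unique codeword with $\Lambda>2^{kr'}$.

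For the transmitted codeword, $\log\Lambda$ is a sum of $k$ i.i.d. terms of mean $\gamma(Q/N)$. By the law of large numbers, it passes the test with probability tending to 1. Any other codeword is independent of the output, so it has $E[\Lambda]=1$ and, by Markov's inequality, passes with probability at most $2^{-kr'}$. The union bound finishes the proof, since $(M-1)2^{-kr'}\to0$.

For part 2), the mean square in one coordinate is an average of $M$ independent terms of mean $Q$ and variance $2Q^2$. By Chebyshev's inequality, it exceeds $P$ in some coordinate with probability at most $2kQ^2/(M(P-Q)^2)$. This tends to 0 because $r>0$.
\end{IEEEproof}

\end{document}
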